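# Sparse Recovery from Fourier Samples with Late Support Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse recovery with partial support knowledge, a set of $s$ candidates for the $k$ large coefficients of a vector is revealed only after the vector has been measured. Do Ba and Indyk showed that, for unrestricted linear measurements, this replaces the usual factor $\log(n/k)$ by $\log(s/k)$. We ask whether the saving survives when the measurements are non-adaptive Fourier samples on a finite abelian group $G$ of order $n$.

The answer depends on the arithmetic of $G$. For $s=k\le\epsilon n$ and groups of bounded exponent, $(1+\epsilon)$-approximate $\ell_2/\ell_2$ recovery on the revealed set has sample complexity
$$\Theta\big(k/\epsilon+k\min\{\mathrm{cr}(G),\ \log k,\ \log(n/k)\}\big),$$
where $\mathrm{cr}(G)$ is the number of composite invariant factors of $G$. On $\mathbb Z_q^d$ with $q$ a fixed prime, the bound of Do Ba and Indyk is attained for every $s$. With $q$ a fixed composite and $k=n^\beta$ for fixed $0<\beta<1$, recovering an exactly $k$-sparse vector takes $\Theta(k\log n)$ samples, whether the decoder is told the entire support or nothing. The lower bounds hold for every sampling distribution and every decoder.

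## 1 Introduction

A vector $x$ of dimension $n$ that is close to $k$-sparse can be approximated from far fewer than $n$ linear measurements. For the $\ell_2/\ell_2$ guarantee with approximation factor $1+\epsilon$, it suffices to take $O((k/\epsilon)\log(n/k))$ of them [15], and this is optimal unless $\epsilon$ is very small [22].

Do Ba and Indyk [10] showed that the logarithm can be reduced by knowledge that arrives *after* the measurements. In their problem, *sparse recovery with partial support knowledge* (SRPSK), the decoder is handed a set $S$ of $s$ coordinates and must find $x'$ with
$$\|x-x'\|_2^2\le(1+\epsilon)\min_{\substack{k\text{-sparse }y\\ \mathrm{supp}(y)\subseteq S}}\|x-y\|_2^2 .\tag{1}$$
They solved it with
$$O((k/\epsilon)\log(2s/k))\tag{2}$$
measurements. The case $s=k$ is the *set query problem* of Price [21], where the logarithm disappears.

These results design the measurement matrix freely. Often one can only sample the function $f=\sum_\chi x_\chi\chi$, where $\chi$ ranges over the characters of a finite abelian group $G$. For set query from such samples, three bounds are known.

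- If $S$ is known *before* sampling, $O(k/\epsilon)$ samples suffice on every group [7, 14], by spectral sparsification [3].
- If $S$ arrives late, $O(k\log k+k/\epsilon)$ independent uniform samples suffice on every group [9].
- On cyclic groups whose order is a power of two, Kapralov [18] uses hashing to achieve $O(k/\epsilon)$ samples, for polynomially bounded signal-to-noise ratio.

Independent uniform samples need the term $k\log k$ on groups with suitable subgroups, by the coupon collector argument [6]. That argument, like the stronger one in [4] for restricted isometry, concerns one particular sampling distribution. Lower bounds for arbitrary measurements [10, 22] get their logarithm from the unknown support. Neither kind rules out a better sampling distribution with $O(k)$ points for set query.

We show that on groups as simple as $\mathbb Z_4^d$ no such distribution exists.

**Results** Write $G\cong\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_u}$ with $1<n_1\mid n_2\mid\dots\mid n_u$. Let $\mathrm{cr}(G)$ be the number of composite $n_i$, and put
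$$\Lambda(G,k)=\min\{\mathrm{cr}(G),\ \log k,\ \log(n/k)\}.\tag{3}$$
All results concern non-adaptive samples and success probability $3/4$. The output is required to be supported on $S$, although the first result does not use this.

1. On every finite abelian group and for every $s\ge k$, SRPSK needs $\Omega(k\Lambda(G,k))$ samples, even for exactly sparse signals (Thm. 7). The constant depends only on the largest prime factor of $n$.
2. On groups of bounded exponent, for $k\le\epsilon n$, set query has sample complexity $\Theta(k/\epsilon+k\Lambda(G,k))$ (Thm. 15).
3. On $\mathbb Z_p^d$ with $p$ a fixed prime, Fourier samples attain (2) for all $s$ (Thm. 14).
4. On $\mathbb Z_q^d$ with $q$ a fixed composite and $k=n^\beta$ for fixed $0<\beta<1$, exact recovery takes $\Theta(k\log n)$ samples for every $s$ from $k$ to $n$ (Cor. 16).

We know of no earlier lower bound for Fourier set query that is superlinear in $k$ and holds for all randomized non-adaptive schemes. Two questions remain open here: matching upper bounds for unbounded exponent, and the complexity of (1) for noisy signals when both $s/k$ and $\Lambda$ are large.

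**Motivation** Sampling patterns that must serve many spectra are called *universal* [20, 2]. Our lower bound shows that linear-size sparsification has no universal counterpart on general abelian groups. This remains so if the pattern is random and need only determine functions with a given spectrum, without any stability.

A second motivation is the role of dimension in sparse Fourier transforms. Algorithms based on filters lose factors at least exponential in the dimension [17], which has prompted dimension-independent methods [19, 8]. For the $d$-dimensional transform whose side length is a power of two, at least $4$, Thm. 7 gives $\Omega(k\min\{d,\log k,\log(n/k)\})$ with an absolute constant. So even estimating a given list of coefficients must pay for dimension. High-dimensional transforms over small alphabets, including $q=4$, are used to study biological sequences [11].

**Our techniques** A function that factors through a homomorphism $\phi:G\to Q$ has at most $|Q|$ Fourier coefficients. To determine it, the sample set $T$ must satisfy $\phi(T)=Q$. Over a prime field, a subspace $T$ of size $O(|Q|)$ does this for most $\phi$. (Over $\mathbb Z_2$, every set of size $C|Q|\log|Q|$ does [1].) Over a composite modulus there are logarithmically many types of $Q$ of about the same size, and a subgroup of that size suits only a few of them.

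For the *lower bound* we show that an arbitrary set $T$ does no better. The structure that matters is the number of points of $T$ in each coset of a prime-torsion subgroup. Each type has its own critical value for this number. For most types, few points are near the critical value, and the cosets above it cover little of $Q$. The polynomial Freiman–Ruzsa theorem [16] implies that the remaining points satisfy few additive relations. We then show that they cover $Q$ as slowly as independent random points would.

The strength of this independence varies from point to point. To avoid losing a power of $\log k$, we use inclusion–exclusion with a different depth in each block of points, as in the Brun–Hooley sieve [12].

The *upper bounds* adapt familiar tools. We hash the spectrum into cosets of a random subgroup, solve a small problem in each bucket, and repeat on what is left, as in [15, 21]. Three choices of subgroup give the three terms of (3).

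## 2 Preliminaries

Logarithms are to base $2$, $\|\cdot\|$ is the $\ell_2$ norm, and $a_+=\max(a,0)$. Let $\hat G\cong G$ be the group of characters of $G$. A vector $x\in\mathbb C^{\hat G}$ defines $f=\sum_\chi x_\chi\chi$, and $\|x\|^2=\mathbb E_{t\in G}|f(t)|^2$. For $S\subseteq\hat G$, let $x_S$ agree with $x$ on $S$ and vanish on the complement $\bar S$, and let $f_S=\sum_{\chi\in S}x_\chi\chi$.

A solution to *Fourier SRPSK* with parameters $(G,s,k,\epsilon)$, where $1\le k\le s\le n$ and $0<\epsilon<1$, consists of a random set $T\subseteq G$ of at most $m$ points and a decoder. The distribution of $T$ depends only on the parameters. For every $x$ and every $S\subseteq\hat G$ of size $s$, the decoder receives $S$, the random choices, and $f|_T$. It must return $x'$ supported on $S$ that satisfies (1) with probability at least $3/4$. *Fourier set query* is the case $s=k$, in which (1) reads $\|x'-x_S\|^2\le\epsilon\|x_{\bar S}\|^2$.

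For a subgroup $H\le G$, the annihilator $H^\perp\le\hat G$ has order $[G:H]$, and $f_{H^\perp}$ is the average of $f$ over each coset of $H$. Dually, for $U\le\hat G$, a coset $B$ of $U$, and $\chi\in B$,
$$f_B(t)=\mathbb E_{h\in U^\perp}\,f(t+h)\overline{\chi(h)} .\tag{4}$$
Thus the $n/|U|$ samples on $t+U^\perp$ give $f_B(t)$ for all cosets $B$, which we call *buckets*.

The *exponent* of $G$ is $n_u$. The *additive energy* $\mathsf E(Y)$ of $Y\subseteq G$ is the number of solutions of $y_1-y_2=y_3-y_4$ in $Y$. It is at most $|Y|^3$.

## 3 Lower bounds

We use two results from additive combinatorics. The Balog–Szemerédi–Gowers theorem (see [23]) says that a set with $\mathsf E(Y)\ge|Y|^3/L$ has a subset $Y'$ with $|Y'|\ge|Y|/(2L)^{O(1)}$ and $|Y'+Y'|\le(2L)^{O(1)}|Y'|$. The theorem of Gowers, Green, Manners and Tao [16] says that, in an abelian group of exponent $q$, a set with $|Y'+Y'|\le L'|Y'|$ is covered by $(2L')^{O(q^3)}$ cosets of a subgroup of order at most $|Y'|$. Together they give:

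**Lemma 1.** *For every $q$ there is $C_q\ge1$ with the following property. If $Y\subseteq\mathbb Z_q^d$ is nonempty and $\mathsf E(Y)\ge|Y|^3/L$, then some coset of a subgroup $W$ with $|W|\le|Y|$ contains at least $|Y|/(2L)^{C_q}$ points of $Y$.*

Until Thm. 7, let $q=pp'$ for primes $p\le p'$, possibly equal, and let $G=\mathbb Z_q^d$. The letter $r$ ranges over $\{p,p'\}$. For a group $W$ write $W[r]=\{t\in W:rt=0\}$. An *$r$-fiber* is a coset of $G[r]=(q/r)G$.

Let $Q$ be a finite abelian group with $qQ=0$, and let $\phi:G\to Q$ be a uniformly random homomorphism. Put
$$K=|Q|,\qquad\kappa_r=|(q/r)Q| .$$
Since $p'Q\subseteq Q[p]$, we have $\kappa_p\kappa_{p'}\le K$, with equality if $p\ne p'$. A set is *$\eta$-thin* if, for each $r$, it has at most $\eta\kappa_r$ points in every $r$-fiber.

For a subgroup $D\le G$, call $t$ *free over $D$* if it has order $q$ in $G/D$. The *weight* of $t$ over $D$ is $\Pr[\phi(t)=0\mid\phi(D)=0]$.

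**Lemma 2.** *A point that is free over $D$ has weight $1/K$. A point of prime order $r$ in $G/D$ has weight at most $1/\kappa_r$.*

*Proof.* Under the conditioning, $\phi$ is uniform in $\mathrm{Hom}(G/D,Q)$, so $\phi(t)$ is uniform on a subgroup of $Q$. Let $t$ have order $o$ in $G/D$. Extending a character of $\langle t\rangle$ gives a homomorphism $G/D\to\mathbb Z_q$ that sends $t$ to $q/o$. Composing it with all homomorphisms $\mathbb Z_q\to Q$ shows that the subgroup contains $(q/o)Q$. □

The next lemma has no analogue for a prime modulus.

**Lemma 3.** *There is $c_0=c_0(q)\in(0,1]$ such that every $\eta$-thin set $Y$ with $|Y|\le MK$, where $M\ge1$, satisfies $\mathsf E(Y)\le2\eta^{c_0}(MK)^3$.*

*Proof.* Assume $Y\ne\emptyset$. Write $\mathsf E(Y)=|Y|^3/L$ and $L_1=(2L)^{C_q}$, and take $W$ from Lem. 1. The coset given there splits into $|W|/|W[r]|$ cosets of $W[r]$, each inside an $r$-fiber. Hence $|Y|/L_1\le\eta\kappa_r|W|/|W[r]|$, and so $|W[r]|\le L_1\eta\kappa_r$. Since $pW\subseteq W[p']$,
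$$|Y|/L_1\le|W|\le|W[p]|\,|W[p']|\le L_1^2\eta^2K .$$
With $c_0=2/(3C_q)$ this gives $1/L\le2(\eta^2K/|Y|)^{c_0/2}$. Multiply by $|Y|^3$. □

**Lemma 4.** *Let $X$ be $q^9$-thin, let $Y$ be $\eta$-thin, and let $D\le G$. Freeness and weights are over $D$.*

*(a) At most $2|D|\eta K$ points of $Y$ are not free. Those of them outside $D$ have total weight at most $2|D|\eta$.*

*(b) Consider the points $t\in X$ such that $\lambda t+z\in Y\setminus D$ for some $z\in D$ and $\lambda\in\mathbb Z_q$, where either $t$ is not free or $\lambda$ is not a unit. Their total weight is at most $3q^{10}|D|^2\eta$.*

*Proof.* A point that is not free satisfies $rt\in D$ for some $r$. This confines it to at most $|D|$ $r$-fibers, and (a) follows from Lem. 2.

For (b), fix $\lambda$ and $z$, and note that $\lambda t\notin D$. Suppose first that $t$ is not free. Then it has prime order $r$ in $G/D$, and $r\nmid\lambda$. On each of the at most $|D|$ possible $r$-fibers, the map $t\mapsto\lambda t+z$ is an injection into an $r$-fiber. So each such fiber contributes weight at most $\eta$, for a total of $2|D|\eta$.

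Suppose next that $t$ is free. Then $\lambda$ has prime additive order $r$, so $\lambda t+z$ lies in $z+G[r]$, where $Y$ has at most $\eta\kappa_r$ points. The preimage of each is a $(q/r)$-fiber, which has at most $q^9\kappa_{q/r}$ points of $X$. The total weight is at most $q^9\eta\kappa_p\kappa_{p'}/K\le q^9\eta$. Now sum over the $q|D|$ pairs $(\lambda,z)$. □

The main step is an estimate, with small relative error, for the probability that a set avoids the kernel of $\phi$.

**Lemma 5.** *There is $\delta=\delta(q)\in(0,1/2]$ with the following property. Let $X\subseteq G$ be a $q^9$-thin set whose points all have first coordinate $1$. Suppose that $X$ is partitioned into blocks $X_0,\dots,X_I$ with $|X_i|\le\delta2^iK$, and that $X_i$ is $\delta^{2^i}$-thin for every $i\ge1$. Then*
$$0.99\,e^{-|X|/K}\le\Pr[0\notin\phi(X)]\le1.01\,e^{-|X|/K}.$$

*Proof.* Put $\mu_i=|X_i|/K$. Order $X$ linearly, with earlier blocks first, and regard subsets as increasing sequences. Let $\omega(Z)$ be the probability that $\phi$ vanishes on $Z$. Appending $t$ to $Z$ multiplies $\omega$ by the weight of $t$ over $\langle Z\rangle$. Call this step free if $t$ is free over $\langle Z\rangle$.

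Let $\mathcal Z_i$ consist of the sets $Z\subseteq X_0\cup\dots\cup X_{i-1}$ that take at most $2^l$ steps in each block $X_l$, all of them free except possibly the last step in that block. Thus $\mathcal Z_0=\{\emptyset\}$, and each $\mathcal Z_i$ is closed under taking prefixes.

*Step 1: the sieve.* Fix $i$, put $J=2^i$, and let $Z\in\mathcal Z_i$. Consider the sets $\sigma\subseteq X_i$ with $Z\cup\sigma\in\mathcal Z_{i+1}$. Call $\sigma$ *inner* if $|\sigma|<J$ and all its steps are free, and call it a *leaf* otherwise.

Let $V_\sigma$ be the indicator that $\phi$ vanishes on $\sigma$. Let $V'_\sigma$ be the indicator that, in addition, $\phi$ vanishes at no point of $X_i$ after $\sigma$. Splitting according to the last zero of $\phi$ in $X_i$ gives $V'_\sigma=V_\sigma-\sum_tV'_{\sigma\cup\{t\}}$, where $t$ ranges over the points of $X_i$ after $\sigma$. Start from the empty set and apply this identity at inner sets only. The result is
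$$\mathbf 1[0\notin\phi(X_i)]=\sum_{\sigma\text{ inner}}(-1)^{|\sigma|}V_\sigma+\sum_{\sigma\text{ leaf}}(-1)^{|\sigma|}V'_\sigma .\tag{5}$$

Let $A_i$ be the event that $\phi$ has no zero in $X_i\cup\dots\cup X_I$, and let $\pi_i=e^{-\mu_i-\dots-\mu_I}$. Define
$$\mathcal E_i=\sum_{Z\in\mathcal Z_i}\big|\Pr[\phi\text{ vanishes on }Z,\ A_i]-\omega(Z)\pi_i\big| ,$$
$$\rho_i=\sum_{Z\in\mathcal Z_i}\Big(\Big|\sum_{\sigma\text{ inner}}(-1)^{|\sigma|}\omega(Z\cup\sigma)-\omega(Z)e^{-\mu_i}\Big|+\sum_{\sigma\text{ leaf}}\omega(Z\cup\sigma)\Big).$$
Multiply (5) by the indicator that $\phi$ vanishes on $Z$ and $A_{i+1}$ holds. Take expectations and use $V'_\sigma\le V_\sigma$ at the leaves. Replacing each resulting probability by $\omega(Z\cup\sigma)\pi_{i+1}$ costs at most $\mathcal E_{i+1}$ in total over $Z$ and $\sigma$. Hence $\mathcal E_i\le\mathcal E_{i+1}+\pi_{i+1}\rho_i$. Since $\mathcal E_{I+1}=0$ and $\mu_0+\dots+\mu_i\le2^i$,
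$$\mathcal E_0/\pi_0\le\sum_ie^{2^i}\rho_i .\tag{6}$$
We must make this sum at most $0.01$.

For $i=0$, the only inner set is empty and the leaves are single points of order $q$. So $\rho_0\le2\mu_0\le2\delta$. From now on fix $i\ge1$, and put
$$\eta=\delta^J,\qquad\tau=\eta^{c_0/6}.$$
Write $a\lesssim b$ if $a\le C^Jb$ for a constant $C$ that depends only on $q$. We will show that $\rho_i\lesssim\tau$. Members of $\mathcal Z_{i+1}$ have fewer than $2J$ points, so every subgroup $D$ below has $|D|\le q^{2J}\lesssim1$.

*Step 2: total weight.* In block $l$, an extension of a sequence appends a run of free steps and then at most one other step. The runs have total weight at most $\sum_j\mu_l^j/j!=e^{\mu_l}$. By Lem. 4(a) applied to $X$, the other step has total weight at most $(2q^9+1)q^{2^{l+1}}$. Multiplying over $l\le i$, we get for every $Z\in\mathcal Z_{i+1}$
$$\sum_{Z'\in\mathcal Z_{i+1}\text{ with prefix }Z}\omega(Z')\le\omega(Z)\prod_{l\le i}e^{\mu_l}\big(1+(2q^9+1)q^{2^{l+1}}\big)\lesssim\omega(Z).\tag{7}$$
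In particular, the total weight of $\mathcal Z_{i+1}$, and hence of $\mathcal Z_i$, is $\lesssim1$.

*Step 3: sequences that generate a further point of $X_i$.* Let $X'=X_0\cup\dots\cup X_i$, so $|X'|\le JK$. For a unit $\lambda\in\mathbb Z_q$ put
$$N_\lambda(z)=|\{t\in X':\lambda t+z\in X_i\}| .$$
Let $Y$ be the set of $z\ne0$ such that $N_\lambda(z)\ge\tau K$ for some unit $\lambda$. By Cauchy–Schwarz and Lem. 3,
$$\sum_zN_\lambda(z)^2\le\sqrt{\mathsf E(X')\mathsf E(X_i)}\le2\tau^3(JK)^3 .$$
Therefore $|Y|\le2qJ^3\tau K$. For every $r$-fiber $F$ we also have
$$\sum_{z\in F}N_\lambda(z)=\sum_{t\in X'}|X_i\cap(\lambda t+F)|\le JK\eta\kappa_r .$$
As $\eta\le\tau^2$, it follows that $Y$ is $qJ\tau$-thin.

Call $Z\in\mathcal Z_{i+1}$ *exceptional* if $\langle Z\rangle$ meets $Y$ or $X_i\setminus Z$. The empty set is not exceptional. Suppose that $Z$ is not exceptional but becomes so when $t$ is appended, and let $D=\langle Z\rangle$. Then some $\lambda t+z\notin D$, with $z\in D$, lies in $Y$ or in $X_i\setminus\{t\}$. There are three cases.

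- Either $t$ is not free or $\lambda$ is not a unit. By Lem. 4(b), applied to $Y$ and to $X_i$, such $t$ have total weight $\lesssim\tau$.
- The point $t$ is free, $\lambda$ is a unit, and $\lambda t+z\in Y$. The total weight is at most $q|D||Y|/K\lesssim\tau$.
- The point $t$ is free, $\lambda$ is a unit, and $\lambda t+z\in X_i\setminus\{t\}$. If $z=0$, first coordinates force $\lambda=1$, which is excluded. So $z\ne0$, and $N_\lambda(z)<\tau K$ because $D$ avoids $Y$. The total weight is at most $q|D|\tau\lesssim\tau$.

Every exceptional set has a shortest exceptional prefix. Apply (7) once to the part before the last step of that prefix, and once to the part after it. This gives
$$\sum_{Z\in\mathcal Z_{i+1}\text{ exceptional}}\omega(Z)\lesssim\tau .\tag{8}$$

*Step 4: bounding $\rho_i$.* A leaf whose steps are all free has $J$ points. Since $\mu_i^J/J!\le(e\delta)^J$, such leaves contribute $\lesssim\eta$ by (7). Leaves whose last point is not free, but lies outside the subgroup generated so far, contribute $\lesssim\eta$ by Lem. 4(a) and (7). Every other leaf extends an exceptional set by one of at most $q^{2J}$ points. By (8), these contribute $\lesssim\tau$.

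It remains to treat the inner sets. Fix $Z\in\mathcal Z_i$, and for $j<J$ let $F_j$ count the inner sets of size $j$. Each has $\omega(Z\cup\sigma)=\omega(Z)K^{-j}$. The steps of $\sigma$ are all free exactly when $|\langle Z\cup\sigma\rangle|=q^j|\langle Z\rangle|$, which does not depend on their order. So $j!F_j$ counts the tuples in $X_i^j$ whose steps are all free. By Lem. 4(a), at most $j|X_i|^{j-1}\cdot2q^{2J}\eta K$ tuples fail this condition. With Taylor's theorem we obtain
$$\Big|\sum_{j<J}(-1)^jF_jK^{-j}-e^{-\mu_i}\Big|\le2q^{2J}\eta\,e^{\mu_i}+\frac{\mu_i^J}{J!}\lesssim\eta .$$
Summing over $Z$ with (7) completes the proof that $\rho_i\lesssim\tau$.

The right side of (6) is therefore at most $\sum_{i\ge0}(C\delta^{c_0/6})^{2^i}$, where $C$ depends only on $q$. This is at most $0.01$ for small enough $\delta$. □

We now vary $Q$. For an integer $\ell\ge1$ and $1\le j\le\ell$, define
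$$Q_j=\begin{cases}\mathbb Z_{p^2}^j\times\mathbb Z_p^{2(\ell-j)}&\text{if }p=p',\\ \mathbb Z_{p'}^j\times\mathbb Z_p^{a_j}&\text{if }p<p',\end{cases}$$
where $a_j$ is the largest integer with $|Q_j|\le q^\ell$. Then $q^{\ell-1}\le|Q_j|\le q^\ell$. For each $r$, the numbers $\kappa_r(Q_1),\dots,\kappa_r(Q_\ell)$ are distinct powers of $r$.

**Lemma 6.** *There is $c_1=c_1(q)>0$ with the following property. Let $d\ge\ell\log q+8$, and let $T\subseteq\mathbb Z_q^d$ have $|T|\le c_1\ell q^\ell$. Choose $j\in\{1,\dots,\ell\}$ uniformly, and then choose $\phi:\mathbb Z_q^d\to Q_j$ uniformly. With probability at least $0.9$, some coset of $\ker\phi$ contains no point of $T$.*

*Proof.* Take $\delta$ from Lem. 5, and put
$$\theta=\frac{\delta q^{\ell-1}}{2(q^8+4\log(1/\delta))} .$$
Define $c_1$ by $c_1q^\ell=\theta/800$. For $t\in T$ let $n_r(t)=|T\cap(t+G[r])|$. Given $j$, call an $r$-fiber *heavy* if it contains more than $\kappa_r$ points of $T$. Call $j$ *good* if
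$$\sum_r\kappa_r\cdot\#\{\text{heavy }r\text{-fibers}\}\le\theta\tag{9}$$
and, for each $r$ and all real $u\ge1$,
$$|\{t\in T:\log\kappa_r-u<\log n_r(t)\le\log\kappa_r\}|\le\theta u .\tag{10}$$

*Most $j$ are good.* A fiber with $a$ points of $T$ contributes at most $2a$ to the left side of (9), summed over all $j$. So (9) fails for at most $4|T|/\theta$ values of $j$.

For (10), fix $r$. The positions $\log\kappa_r(Q_j)$ are at distance at least $1$ from each other. Take the largest position at which (10) fails, with a violating interval of length $u$. Discard the at most $2u$ positions in that interval, and repeat. The chosen intervals are disjoint, so their lengths sum to at most $|T|/\theta$. Over both primes, (10) fails for at most $4|T|/\theta$ values of $j$. Hence $j$ is good with probability at least $0.99$. Fix a good $j$.

*Replacing heavy fibers.* Let $W_r\le G[r]$ be generated by $(q/r)e_1,\dots,(q/r)e_w$, where the $e_i$ are standard basis vectors and $w=\log_r\kappa_r+8\le d$. The images of these generators are independent and uniform in $(q/r)Q_j$. They fail to span it with probability at most $\kappa_rr^{-w}\le2^{-8}$.

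Form $T'$ from $T$ by deleting all points that lie in heavy fibers, and then adding one coset of $W_r$ inside each heavy $r$-fiber. If $\phi(W_r)=(q/r)Q_j$ for each $r$, then each added coset has the same image as its whole fiber. In that case $\phi(T)\subseteq\phi(T')$.

An $r$-fiber contains at most $\kappa_r$ retained points, and at most $r^8\kappa_r$ points added for itself. If $p\ne p'$, it also contains at most one point added for each heavy $(q/r)$-fiber. By (9), there are at most $\theta/\kappa_{q/r}\le\kappa_r$ such fibers. Thus $T'$ is $q^9$-thin.

*Forming blocks.* For a retained point put $h(t)=\max_rn_r(t)/\kappa_r\le1$. For $i\ge1$, let $T'_i$ consist of the retained points with $\delta^{2^{i+1}}<h(t)\le\delta^{2^i}$. This set is $\delta^{2^i}$-thin. Let $T'_0$ be the rest of $T'$. By (9), at most $q^8\theta$ points were added. Using (10) with $u=2^{i+1}\log(1/\delta)$, we get for all $i\ge0$
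$$|T'_i|\le q^8\theta+4\cdot2^i\theta\log(1/\delta)\le\delta2^iK/2 .$$

*Second moment.* Let $V$ be the fraction of $Q_j$ outside $\phi(T')$. In $\mathbb Z_q^{d+2}$ consider
$$X=\{(1,0,t):t\in T'\},\qquad X^+=X\cup\{(1,1,t):t\in T'\} .$$
The two halves of $X^+$ share no fiber, so both sets satisfy the hypotheses of Lem. 5. A uniform homomorphism $\mathbb Z_q^{d+2}\to Q_j$ sends $(1,0,t)$ to $\phi(t)-y$ and $(1,1,t)$ to $\phi(t)-y'$, where $\phi,y,y'$ are independent and uniform. It therefore has no zero in $X$ with probability $\mathbb EV$, and no zero in $X^+$ with probability $\mathbb EV^2$. By Lem. 5,
$$\Pr[V>0]\ge\frac{(\mathbb EV)^2}{\mathbb EV^2}\ge\frac{0.99^2}{1.01}>0.97 .$$

Finally, a union bound over the nontrivial characters of $Q_j$ shows that $\phi$ fails to be onto with probability at most $K2^{-d}\le2^{-8}$. All failure probabilities sum to less than $0.1$. Outside these events, $\phi$ is onto and $\phi(T)\ne Q_j$. □

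We return to an arbitrary finite abelian group.

**Theorem 7.** *Let $P$ be the largest prime factor of $n=|G|>1$. For all $k\le s\le n$, Fourier SRPSK requires $m\ge c_Pk(1+\Lambda(G,k))$ samples, where $c_P>0$ depends only on $P$. This holds even if $x$ is nonzero, $k$-sparse and supported in $S$, the output is unrestricted, and it need only satisfy $\|x-x'\|<\|x\|/\sqrt k$.*

*Proof.* Suppose we have a random subgroup $H\le G$ of index at most $k$ such that every fixed set of at most $m$ points misses a coset of $H$ with probability at least $0.9$. Let $f$ take an independent random sign on each coset of $H$. Then $\|x\|=1$ and $\mathrm{supp}(x)\subseteq H^\perp$. Pad $H^\perp$ to a set $S$ of size $s$.

Flipping the sign on a missed coset leaves the decoder's input unchanged and moves $x$ by at least $2/\sqrt k$. So the decoder fails with probability at least $0.45$ on this distribution. It then fails with that probability on some fixed pair $(x,S)$, which is not allowed.

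It remains to construct $H$ when $m$ is below the stated bound. A chain of subgroups with prime steps contains one whose index lies in $(k/P,k]$. This gives $m\ge k/P$, which suffices when $\Lambda=\Lambda(G,k)$ is bounded in terms of $P$.

Otherwise, let $q\le P^2$ be a product of two primes that divides the smallest composite $n_i$. Choose an integer $\ell=\Omega_P(\Lambda)$ such that $d=\lceil\ell\log q\rceil+8$ is at most $\Lambda/\log q$. Then $d\le\mathrm{cr}(G)$ and $q^\ell\le q^d\le\min\{k,n/k\}$. So $G$ has a subgroup $G_1\cong\mathbb Z_q^d$ of index at least $k$.

A chain with prime steps from $G_1$ to $G$ contains a subgroup $G_0$ with
$$k/(Pq^\ell)<[G:G_0]\le k/q^\ell .$$
Every subgroup of a finite abelian group is isomorphic to a quotient of it, so there is a surjective homomorphism $\psi:G_0\to\mathbb Z_q^d$. Take $\phi$ as in Lem. 6 and put $H=\ker(\phi\circ\psi)$. Its index in $G$ is at most $k$.

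Let $|T|\le c_1\ell k/P$. Some coset $g+G_0$ contains at most $c_1\ell q^\ell$ points of $T$. Applying Lem. 6 to $\psi((T-g)\cap G_0)$ shows that $T$ misses a coset of $H$ with probability at least $0.9$. □

The dependence on $\epsilon$ follows from a standard Gaussian argument.

**Theorem 8.** *For $k\le\epsilon n$, Fourier set query requires $m\ge k/(720P\epsilon)$ samples.*

*Proof.* We may assume $m\le n/4$. Fix $H$ of index $k'\in(k/P,k]$ and $S\supseteq H^\perp$. The previous proof gives $m\ge k'$. Let $f(t)=g_{t+H}+\xi_t$, where all $g_{t+H}$ and $\xi_t$ are independent standard Gaussians. A successful decoder estimates the $k'$ coset averages of $f$ with mean squared error at most $\epsilon\|x\|^2$. By Markov's inequality, $\|x\|^2\le10$ with probability at least $0.8$.

At least $k'/2$ cosets contain at most $2m/k'$ samples each, and these cosets are at most half sampled. Given the samples, their averages are independent Gaussians of variance at least $1/(4(1+2m/k'))\ge k'/(12m)$. The median of $\chi^2_a$ is at least $a/3$. By Anderson's inequality, any estimate therefore has mean squared error at least $k'/(72m)$ with probability at least $1/2$. Events of probabilities $3/4$, $0.8$ and $1/2$ must intersect, so $k'/(72m)\le10\epsilon$. □

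## 4 Upper bounds

We first reduce recovery to removing most of the large coefficients.

For real $k\ge1$, a *$(k,\epsilon)$-stage* takes non-adaptive samples and, given $S$, returns $x'$ supported on $S$. For every $x$ and every $I\subseteq S$ with $|I|\le k$, there must be a random set $I'\subseteq S$ with
$$\mathbb E|I'|\le|I|/100,\qquad\mathbb E\big(\|(x-x')_{\overline{I'}}\|^2-\|x_{\bar I}\|^2\big)_+\le\epsilon\|x_{\bar I}\|^2 .\tag{11}$$
The stage is *informed* if its decoder is given $I$ and reports $I'$. It is *blind* if its decoder does not use $I$.

**Lemma 9.** *Independent blind $(k/8^j,\ \epsilon/(40\cdot2^j))$-stages, for $0\le j\le\log_8k$, together solve Fourier SRPSK. If $s=k$, informed stages suffice.*

*Proof.* Run each stage on $x$ minus the earlier outputs, whose samples the decoder can compute. Return the sum of all outputs. Let $I_0$ hold the $k$ largest coefficients in $S$, so $I_0=S$ if $s=k$. Let $I_{j+1}$ be the set $I'$ of stage $j$.

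Stop the analysis if ever $|I_j|>k/8^j$. By (11) and Markov's inequality, this happens with probability at most $\sum_{j\ge1}(8/100)^j<0.1$. Otherwise the final set is empty.

Let $\nu_j$ be the squared norm of the residual outside $I_j$ before stage $j$, and let $\bar\nu_j=\nu_0+\sum_{l<j}(\nu_{l+1}-\nu_l)_+\ge\nu_j$. Freeze these values on stopping. By (11), stage $j$ multiplies $\mathbb E\bar\nu_j$ by at most $1+\epsilon/(40\cdot2^j)$. So the final value of $\bar\nu_j-\nu_0\ge0$ has expectation at most $(e^{\epsilon/20}-1)\nu_0\le\epsilon\nu_0/10$. It exceeds $\epsilon\nu_0$ with probability at most $0.1$. □

Inside a bucket we use the usual analysis of least squares [9].

**Lemma 10.** *Let $M\subseteq B\subseteq\hat G$ with $1\le|M|\le\lambda$. Suppose we know $f_B$ at $J=\lceil\lambda(8\ln(1200\lambda)+4/\epsilon)\rceil$ independent uniform points. There is a procedure that declines with probability at most $1/1200$, and otherwise returns $y$ supported on $M$, with*
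$$\mathbb E\big[\|y-x_M\|^2\,\mathbf 1[\text{it does not decline}]\big]\le\epsilon\|x_{B\setminus M}\|^2 .$$

*Proof.* Let $A=(\chi(t_l))_{l\le J,\,\chi\in M}$. Decline if the least eigenvalue of $A^*A$ is below $J/2$. By the matrix Chernoff bound [24], this has probability at most $|M|e^{-J/(8|M|)}\le1/1200$. Otherwise return the least squares solution. Its error is $(A^*A)^{-1}A^*v$, where $v_l=f_{B\setminus M}(t_l)$. Orthogonality of characters gives $\mathbb E\|A^*v\|^2=J|M|\,\|x_{B\setminus M}\|^2$, and $4|M|/J\le\epsilon$. □

**Lemma 11.** *Let $G$ have exponent $R$, and let $1\le k\le n$. There are a random subgroup $U\le\hat G$ and a number $L\ge1$ with $\log L=O_R(1+\Lambda(G,k))$ such that $k|U|/n\le L$ always, and*
$$\mathbb E\,\frac{|I\cap\chi U|}{|U|}\le\frac{2k}n\qquad\text{for all }\chi\in\hat G\text{ and all }I\subseteq\hat G\text{ with }|I|\le k .$$

*Proof.* Write $\hat G$ additively. We give three constructions and use the best one.

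First, $U=\hat G$ works with $L=k$.

Second, let $p$ be a prime dividing $n_1$. Every prime $n_i$ equals $p$, so $a=|p\hat G|\le R^{\mathrm{cr}(G)}$. If $k<a$, the first construction already has $L\le a$. Otherwise choose $b$ with $p^b\le k/a<p^{b+1}$. Let $U$ be the preimage of a uniformly random subspace of codimension $b$ in $\hat G/p\hat G$. Each element outside $p\hat G$ lies in $U$ with probability at most $p^{-b}$. So the expected intersection has size at most $a+k/p^b\le2k/p^b$. Since $|U|=n/p^b$, this works with $L=pa$.

Third, let $U$ be generated by $w=\lceil\log(Rn/k)\rceil$ independent uniform elements $g_1,\dots,g_w$. For uniform $c\in\mathbb Z_R^w$, the sum $\sum c_ig_i$ is uniform in $U$. Except with probability $R2^{-w}\le k/n$, no prime factor of $R$ divides all the $c_i$. For every such $c$, the sum is uniform in $\hat G$ over the choice of the $g_i$. So the expectation is at most $2k/n$, and we may take $L=R^w$. □

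**Lemma 12.** *On a group of exponent $R$, there is an informed $(k,\epsilon)$-stage with $O_R(k/\epsilon+k\Lambda(G,k))$ samples.*

*Proof.* Draw $U$ from Lem. 11 and put $\lambda=400k|U|/n$. If $\lambda<1$, take no samples. Otherwise sample $J$ independent uniform translates of $U^\perp$, with $J$ as in Lem. 10. This uses $Jn/|U|=O(k\log(2L)+k/\epsilon)$ samples.

In each bucket $B$ with $1\le|I\cap B|\le\lambda$, use (4) to apply Lem. 10 with $M=I\cap B$. Let $x'$ be the sum of the results, and let $I'$ consist of the elements of $I$ that received no estimate. By Markov's inequality, an element of $I$ lies in $I'$ with probability at most $1/200+1/1200$. Summing the errors over the buckets gives the second part of (11). □

In a vector space the buckets can isolate large coefficients, so the decoder need not know $I$. We keep two candidates per bucket, following the observation of Price and Woodruff [22] that a larger output improves the dependence on $\epsilon$.

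**Lemma 13.** *On $\mathbb Z_p^d$ with $p$ prime, for $k\le s$, there is a blind $(k,\epsilon)$-stage with $O((pk/\epsilon)\log(2s/k))$ samples.*

*Proof.* If $n<1200k$, read all of $f$ and return $x_S$. Otherwise let $p^b$ be the least power of $p$ that is at least $1200k$. Let $U\le\hat G$ be a uniformly random subspace of codimension $b$, and put $\gamma=\sqrt\epsilon/16$.

For $\chi$ in a bucket $B$ and uniform $t$, the variable $f_B(t)\overline{\chi(t)}$ has mean $x_\chi$ and second moment $\|x_B\|^2$. Take medians of means of its real and imaginary parts over $O(\gamma^{-2}\log(2s/k))$ translates of $U^\perp$. This estimates any given $1+s/k$ coefficients in $B$ to within $\gamma\|x_B\|$, except with probability $1/1200$.

In each bucket that meets $S$, let $M$ consist of the two elements of $S\cap B$ whose estimates have largest modulus, or of the only element if there is just one. Apply Lem. 10 to $M$ with fresh translates, $\lambda=2$, and accuracy $\epsilon/4$. Return the sum of the results.

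Call a bucket that meets $I$ *bad* if any of the following holds:

- it contains two elements of $I$;
- it contains more than $1+s/k$ elements of $S$;
- one of its estimates on $S$ is off by more than $\gamma\|x_B\|$;
- Lem. 10 declines.

A given element of $I$ lies in a bad bucket with probability at most $4/1200$. Let $I'$ be the union of $(I\cap B)\cup M$ over the bad buckets. Then $\mathbb E|I'|\le3\cdot4|I|/1200=|I|/100$. A bad bucket contributes at most $\|x_{B\setminus I}\|^2$ to the squared residual outside $I'$.

Now let $B$ either avoid $I$ or have none of the first three defects, and put $\nu=\|x_{B\setminus I}\|$. We claim that
$$\|x_{B\setminus M}\|^2\le(1+\epsilon/2)\nu^2 .\tag{12}$$
This is clear if $I\cap B\subseteq M$. Otherwise let $a$ be the modulus of the single coefficient in $I\cap B$, and let $v=2\gamma\|x_B\|$. Both coefficients in $M$ have modulus at least $a-v$. Hence $a\le\nu+v$, so $\|x_B\|\le2\nu+v$, which gives $\|x_B\|\le4\nu$. Since $2(a-v)_+^2\ge a^2-2v^2$,
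$$\|x_{B\setminus M}\|^2\le a^2+\nu^2-2(a-v)_+^2\le\nu^2+2v^2\le(1+128\gamma^2)\nu^2 .$$
This proves (12). Least squares adds at most $(\epsilon/4)(1+\epsilon/2)\nu^2\le\epsilon\nu^2/2$ in expectation. Summing over the buckets gives (11). □

We can now state the main results of this section.

**Theorem 14.** *For prime $p$, Fourier SRPSK on $\mathbb Z_p^d$ can be solved with $O((pk/\epsilon)\log(2s/k))$ samples, for all $k\le s\le n$.*

*Proof.* Combine Lems. 9 and 13. Stage $j$ costs $O(4^{-j}(pk/\epsilon)(\log(2s/k)+j))$. □

**Theorem 15.** *Let $G$ have order $n$ and exponent at most $R$, and let $k\le\epsilon n$. The sample complexity of Fourier set query on $G$ is*
$$\Theta_R\big(k/\epsilon+k\min\{\mathrm{cr}(G),\ \log k,\ \log(n/k)\}\big).$$

*Proof.* The lower bound is given by Thms. 7 and 8. For the upper bound, combine Lems. 9 and 12. Since $\Lambda(G,k/8^j)\le\Lambda(G,k)+3j$, stage $j$ costs $O_R(4^{-j}k/\epsilon+8^{-j}k(\Lambda(G,k)+j))$. □

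**Corollary 16.** *Fix a composite $q$ and $0<\beta<1$. Let $G=\mathbb Z_q^d$ and $k=\lceil n^\beta\rceil$. For every $s$ with $k\le s\le n$, exact recovery of $k$-sparse vectors supported in a set of size $s$, revealed after sampling, takes $\Theta(k\log n)$ non-adaptive Fourier samples.*

*Proof.* Here $\mathrm{cr}(G)=d$, so Thm. 7 gives the lower bound. For the upper bound, ignore $S$. For any fixed $k$-sparse $x$, $\ell_1$ minimization recovers $x$ with probability at least $3/4$ from $O(k\log n)$ independent uniform samples of an orthonormal system bounded by $1$ ([5]; see also [13, Ch. 12]). □
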